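\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nreg}{N_{\mathrm{reg}}}
\newcommand{\Naff}{N_{\mathrm{aff}}}

\title{Batch Normalization Makes the Number of Affine Regions\\ of a Random ReLU Network Exponential in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks can have exponentially many affine regions, but standard random networks without normalization have only polynomially many. We prove that batch normalization (BN) makes the exponential count typical, at finite width and finite batch size. Take a Gaussian BN network of width $n\ge Cd$ and depth $C\log n\le L\le e^{cn}$, and bounded data in $\R^d$ with a bounded density. With high probability, any given window of positive data mass meets $\exp(\Theta(dL))$ affine regions. For data of intrinsic dimension $k$ there are at least $\exp(kL/250)$. At the standard initialization, this holds with population statistics and with the frozen statistics of a mini-batch of size $M\ge CnL/k$. With small random shifts, $M\ge C(n/k)\log n$ suffices, independently of the depth. The same architecture without BN has at most $(CnL)^d$ regions in the window on average. The proof combines a gain inequality valid for every batch, a resampling of nearly undecided gates that makes every input direction expand, and a counting argument that passes from the batch points to the window.
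\end{abstract}

\section{Introduction}

A standard explanation for the value of depth is that the number of affine regions of a ReLU network can grow exponentially with the number of layers \citep{montufar,telgarsky}. The networks that achieve this are built by hand. \citet{hr19a,hr19b} showed that a standard random network is very different: its local region count is polynomial in the number of neurons, however they are arranged in layers. Exponential counts have since been regarded as atypical.

Those results concern networks without normalization. Batch normalization (BN) \citep{ioffe} ties the switching hyperplanes to the data. \citet{qi} describe this geometry exactly for one layer and transfer it to deeper layers one parent region at a time. They find that BN increases the number of regions in windows around the data, and they reduce this comparison to two hypotheses that remain unproved. One of their measurements points to a stronger effect. A trained BN network with five layers of $32$ units has about $38{,}000$ regions in a planar window, although $160$ lines can cut the whole plane into at most $12{,}881$. This suggests the question we study:
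\begin{quote}
\emph{Does BN change the order of growth of the local region count with depth?}
\end{quote}

There are three obstacles. First, the representation of the batch in a deep layer is not known, and it may be nearly of low rank or dominated by outliers. Second, large gradients do not imply many regions, since multiplying all weights by a constant can produce the former without the latter. Third, BN constrains the batch points only, whereas exponentially many regions must lie almost entirely at other inputs.

We answer the question with the following results.
\begin{itemize}
\item \textbf{Expansion for every batch.} Freeze the statistics of an arbitrary nonconstant batch or population. At most of its points, the \emph{smallest} singular value of the input Jacobian exceeds the size of the representation by a factor $e^{L/220}$ (Proposition~\ref{prop:expansion}). The width need only be a constant multiple of the input dimension $d$.

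\item \textbf{An exponential law for local counts.} For data of intrinsic dimension $k$, the number of regions in a window of positive mass lies between $e^{kL/250}$ and $e^{CdL}$ with high probability (Theorem~\ref{thm:main}). This holds for every $d\ge1$, for depths up to exponential in the width, and for mini-batches of polynomial size. The lower bound counts distinct affine pieces of the scalar output.

\item \textbf{An unconditional BN/non-BN comparison.} For random networks and data with a bounded density, BN multiplies the expected local count by at least $e^{dL/300}$ (Corollary~\ref{cor:compare}). The exponential law also holds at any time of high-temperature Langevin training (Corollary~\ref{cor:training}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:theory} contains the statements and proofs. Sections~\ref{sec:discussion}--\ref{sec:conclusion} discuss their meaning and scope.

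\section{Related Work}\label{sec:related}

\subsection{Batch Normalization and Depth}

\citet{zhang} studied the effect of BN on linear regions empirically. \citet{bb} proved that the hyperplanes of a BN layer pass through the batch centroid, and observed that the partition of a random network concentrates near the data. \citet{qi} extended this description to learned parameters. We use their frozen-batch map and their local counts. None of these works gives a rate of growth in depth.

Gradient explosion under BN was observed by \citet{philipp} and analyzed by \citet{labatie} and \citet{yang}. The idea that BN magnifies perturbations when it restores the variance lost in the nonlinearity comes from this literature. \citet{yang} compute the rate at infinite width, assuming gradient independence and convergence of the batch to a permutation-symmetric fixed point. \citet{soleymani} construct weights for which the Lipschitz constant of a BN network is exponential in depth. These results concern sensitivity, and they do not bound the number of regions. Our proof uses neither a width limit nor a fixed point.

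\subsection{Region Counts of Piecewise-Affine Networks}

Maximal counts were studied by \citet{montufar}, \citet{telgarsky} and \citet{raghu}. Polynomial upper bounds for random networks are due to \citet{hr19a,hr19b} and, along curves, to \citet{goujon}. \citet{ozkan} give exact asymptotics for kinks at fixed depth. \citet{poole} and \citet{raghu} show that curves are stretched exponentially when the weight variance is large. For ReLU this stretching is a change of scale. \citet{milkert} obtain exponentially many regions at initialization through a special parameterization of the weights. We know of no earlier exponential lower bound for a fully connected ReLU network with BN and independent Gaussian weights.

\section{Preliminaries and Geometric Framework}\label{sec:prelim}

\subsection{Networks and frozen statistics}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$, $\nabla h$ for a Jacobian and $\sigma_{\min}$ for its smallest singular value. Let $Q$ be the law on $\R^d$ from which BN takes its statistics. For functions of the input, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1(Q)$ and $L^2(Q)$.

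\paragraph{The network.}
There are $L$ hidden layers of width $n\ge d$. Put $h_0(x)=x$ and
\[
\bar h_l=\E_Q h_l,\qquad u_l=h_l-\bar h_l,\qquad \Sigma_l=\E_Q\,u_lu_l^\top .
\]
For $1\le l\le L$ and $1\le j\le n$, let
\begin{equation}\label{eq:net}
\sigma_{l,j}^2=g_{l,j}^\top\Sigma_{l-1}g_{l,j}+\varepsilon,\qquad
\hat z_{l,j}(x)=\frac{\ip{g_{l,j}}{u_{l-1}(x)}}{\sigma_{l,j}}+\beta_{l,j},\qquad
h_l=\frac{(\hat z_l)_+}{\sqrt n}.
\end{equation}
The output is $f=\ip{w_{\rm out}}{h_L}$. The rows $g_{l,j}$ of the matrix $G_l$ and the vector $w_{\rm out}$ are standard Gaussian, the shifts $\beta_{l,j}$ are $N(0,s^2)$, and all are independent. Throughout,
\[
0<\varepsilon\le10^{-3},\qquad 0\le s\le 1/30 .
\]
This is BN before the ReLU, with scale $\gamma=1$ and weight variance $1/n$. Raw biases cancel, and a constant factor in the weight variance only changes $\varepsilon$. The case $s=0$ is the standard initialization. The case $s>0$ gives the small, distinct shifts considered by \citet{qi}.

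\paragraph{Batch and population statistics.}
If $Q$ is the empirical law of a mini-batch, then $f$ is the \emph{frozen-batch map}, which agrees with the training-time forward pass on the batch. If $Q$ is the data law, then $f$ is the inference-time map with exact statistics. In both cases the statistics stay fixed as $x$ varies.

\subsection{Local region counts}

The \emph{switching set} is the set of inputs at which some $\hat z_{l,j}$ vanishes. The components of its complement are the \emph{regions}. They are open convex polyhedra, one for each realized sign pattern. For an open set $\Omega$, let $\Nreg(f,\Omega)$ be the number of regions that meet $\Omega$. Let $\Naff(f,\Omega)\le\Nreg(f,\Omega)$ be the number of distinct affine functions that $f$ computes on them. Since $w_{\rm out}$ is Gaussian, $\Naff(f,\Omega)=\Naff(h_L,\Omega)$ almost surely.

\begin{assumption}[Data and window]\label{ass}
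The data law $P$ is supported in the unit ball of $\R^d$, and every ball of radius $t$ has mass at most $(At)^k$, where $A\ge1$ and $1\le k\le d$. The window $\Omega\subseteq[-A,A]^d$ is open and $P(\Omega)\ge p>0$.
\end{assumption}

A bounded density gives $k=d$. A bounded density on a compact smooth submanifold gives $k$ equal to the dimension of the submanifold.

\section{Local Partition Geometry through Depth}\label{sec:theory}

Sections~\ref{sec:gain}--\ref{sec:expansion} treat a fixed law $Q$ and prove expansion at most of its points. Section~\ref{sec:count} converts expansion into region counts, and Section~\ref{sec:compare} compares them with the counts without BN.

\paragraph{Conventions.}
Let $K$ be a large integer, to be fixed in Section~\ref{sec:expansion}, and put
\[
\eta=e^{-K/100},\qquad \zeta=e^{-K^2/8}.
\]
Until then, $c,C>0$ depend only on $\varepsilon$ and $s$, and $a\lesssim b$ means $a\le K^Cb$. Every positive power of $\eta$ absorbs a factor $K^C$, and $e^{CK}\zeta$ is smaller than every fixed power of $\eta$. An event holds \emph{with high probability} (w.h.p.) if, given the earlier layers, it fails with probability at most $e^{-c_Kn}$ for $n\ge n_K$. Here $c_K$ and $n_K$ depend only on $\varepsilon,s,K$.

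We use three facts. For the first two, see \citet{vershynin}.
\begin{itemize}
\item[(P1)] W.h.p.\ $\|G_l\|_{\rm op}\le3\sqrt n$. The map $h_{l-1}(x)\mapsto h_l(x)$ is then $C$-Lipschitz.
\item[(P2)] (Bernstein's inequality.) An average of $n$ i.i.d.\ variables with subexponential norm at most $Cb$ is w.h.p.\ within $\zeta^2b$ of its mean.
\item[(P3)] Suppose an estimate holds w.h.p.\ for each fixed input, and let $E$ be the set of inputs where it fails. For any fixed integrable $w\ge0$, w.h.p.\ $\E_Q[w\mathbf 1_E]\le\zeta^2\E_Qw$. This follows from Fubini's theorem and Markov's inequality.
\end{itemize}

\subsection{A gain that holds for every batch}\label{sec:gain}

A \emph{state} is a function $u$ of the input, with at most $n$ coordinates, such that $\E_Qu=0$ and $\|u\|_2\le1$. Write $\Sigma$ for its covariance and $\sigma^2=g^\top\Sigma g+\varepsilon$ for a standard Gaussian $g$. Primes denote the result of applying one random layer \eqref{eq:net}. Define the \emph{gain} $a$ and the matrix $\Gamma$ by
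\[
a(u)=\tfrac12\E\,\sigma^{-2},\qquad \Gamma(u)=\tfrac12\E\,\sigma^{-2}gg^\top .
\]
H\"older's inequality gives $\E|\ip gv|^{2/3}\le(\E|\ip gv|/\sigma)^{2/3}(\E\sigma^2)^{1/3}$. For a standard normal $Z$ we have $(\E|Z|^{2/3})^3=0.516\ldots>\frac12$. Hence
\begin{equation}\label{eq:holder}
\Bigl(\E\frac{|\ip gv|}{\sigma}\Bigr)^2\ge\frac{|v|^2}{2(\tr\Sigma+\varepsilon)} .
\end{equation}

\begin{lemma}[Uniform gain]\label{lem:gain}
For every state $u$, w.h.p.\ $\|h'\|_2^2\le0.501$ and $a(u')\ge1.05$.
\end{lemma}

\begin{proof}
Let $q=\tr\Sigma/(\tr\Sigma+\varepsilon)$. The quantity $\|h'\|_2^2$ is the average of the variables $\|(\hat z_j)_+\|_2^2\le1+\beta_j^2$. By the symmetry $(g,\beta)\mapsto(-g,-\beta)$ and Jensen's inequality, their mean is at most $(q+s^2)/2$. So w.h.p.\ $\|h'\|_2^2\le q/2+0.001$.

Let $\iota=n^{-1/2}(1,\dots,1)$, so that $\ip\iota{h'}=\frac1n\sum_j(\hat z_j)_+$. Its mean is the function $\phi=\frac12\E|\hat z_1|$. By Jensen's inequality in $\beta$ and \eqref{eq:holder}, $\|\phi\|_2^2\ge q/8$. If $q>0$, pair $\ip\iota{h'}$ with $\phi/\|\phi\|_2$ in $L^2(Q)$ and apply (P2). In all cases, w.h.p.\ $\|\ip\iota{h'}\|_2^2\ge q/8-0.001$.

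Let $\mu$ be the largest eigenvalue of $\Sigma'$ and $r$ the sum of the others. Then $\mu+r\le0.501$ and
\[
r\le\tr\Sigma'-\iota^\top\Sigma'\iota\le\|h'\|_2^2-\|\ip\iota{h'}\|_2^2\le0.377 .
\]
Put $w=1-(r+\varepsilon)/0.504\ge\frac14$ and $Y=wZ^2+1-w$. Since $\mu\le0.504\,w$, Jensen's inequality in the remaining eigendirections gives $a(u')\ge\E Y^{-1}/1.008$. The variable $Y$ has mean $1$, variance $2w^2$ and third central moment $8w^3$. By Cauchy--Schwarz,
\[
\E\frac1Y-1=\E\frac{(Y-1)^2}{Y}\ge\frac{(2w^2)^2}{2w^2+8w^3}=\frac{2w^2}{1+4w}\ge\frac1{16}.
\]
Finally, $17/(16\cdot1.008)>1.05$.
\end{proof}

Thus centering removes a fixed share of the second moment, or else the covariance has a large eigenvalue. In the latter case $\sigma$ varies from unit to unit, and convexity supplies the gain. The full gain is available in directions along which the batch has little variance.

\begin{lemma}[Directional gain]\label{lem:direction}
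For every state and every vector $v$,
\[
\max\bigl\{0.3|v|^2,\ a|v|^2-\varepsilon^{-2}v^\top\Sigma v\bigr\}\le v^\top\Gamma v\le a|v|^2,
\qquad a\le\frac1{2\varepsilon}.
\]
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $2v^\top\Gamma v\ge(\E|\ip gv|)^2/\E\sigma^2\ge0.6|v|^2$. Gaussian integration by parts gives $v^\top\Gamma v=a|v|^2+\frac12\E\,\partial_v^2\sigma^{-2}$, and $\partial_v^2\sigma^{-2}\ge-2v^\top\Sigma v/\varepsilon^2$. In an eigenbasis of $\Sigma$ the matrix $\Gamma$ is diagonal. Its entries are at most $a$, because $\sigma^{-2}$ is nonincreasing in each $g_i^2$. The bound on $a$ follows from $\sigma^2\ge\varepsilon$.
\end{proof}

\subsection{Perturbations of one layer}

We will need perturbations to grow by no more than about $\sqrt a$ per layer. When $s=0$, outliers can make $\|u\|_1$ much smaller than $\|u\|_2$, and perturbations must be measured on the smaller scale. Centering can double an $L^1$ norm, so we use
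\[
\|w\|_*=\inf\bigl\{K\|\phi\|_1+\|\psi\|_2:\ w=\phi+\psi\bigr\}.
\]
This norm depends only on the function $|w|$ and is monotone in it. It satisfies
\begin{equation}\label{eq:norm}
\|w\|_1\le\|w\|_*\le\min\{K\|w\|_1,\|w\|_2\},\qquad
\|w-\E_Qw\|_*\le(1+1/K)\|w\|_* .
\end{equation}
For the last bound, write $w-\E_Qw=\phi+(\psi-\E_Q\psi-\E_Q\phi)$.

For an input $y$, let $\chi_j(y)=\mathbf 1\{\hat z_j(y)>0\}$ be the \emph{gates} of the new layer. Let $T(y)=n^{-1/2}\Diag(\chi_j(y)/\sigma_j)\,G$ be its Jacobian, and let $\Pi(y)$ be the projection onto the units with $\chi_j(y)=0$.

\begin{lemma}[One-layer estimates]\label{lem:layer}
Apply the same random layer to two states $u,\tilde u$, and let $\Delta$ denote differences between corresponding quantities. Suppose $D:=\|\Delta u\|_2\le1/K$. Then $|a(u)-a(\tilde u)|\le CD$. Fix an input $y$ and a vector $v$, and put $\lambda=(1+C/K)\sqrt{a(u)}$. The following hold w.h.p.
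\begin{enumerate}
\item[(i)] If $s>0$ or $u(y)\ne0$, then $\bigl||T(y)v|^2-v^\top\Gamma(u)v\bigr|\le\zeta|v|^2$.
\item[(ii)] $\|\Delta u'\|_2\le\lambda D+\zeta$.
\item[(iii)] $|\Delta h'(y)|\le\lambda|\Delta u(y)|+C(D+\zeta)|u(y)|$. Moreover, $\|\Delta h'\|_*$ and $\|\Delta u'\|_*$ are at most $\lambda\|\Delta u\|_*+C(D+\zeta)\|u\|_*$.
\item[(iv)] $|\Delta T(y)\,v|\le C(D+K\sqrt\vartheta+\zeta)|v|$. Here $\vartheta=|\Delta u(y)|+D|u(y)|$ if $s>0$, and $\vartheta=|\Delta u(y)|/|u(y)|$ if $s=0$ and $u(y)\neq0$.
\item[(v)] If $s=0$, then $\|u'\|_*\le\lambda\|u\|_*$, \ $|\Pi(y)u'(y)|\ge\|u\|_1/5$, and $\|u'\|_1\ge\|u\|_1/6$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the triangle inequality,
\begin{equation}\label{eq:sigma}
|\sigma^{-1}-\tilde\sigma^{-1}|\le\min\bigl\{\varepsilon^{-1/2},\ \varepsilon^{-1}\|\ip g{\Delta u}\|_2\bigr\}.
\end{equation}
The variable $\|\ip g{\Delta u}\|_2$ has fourth moment at most $3D^4$. This gives the bound on the gains. We use (P2) to pass from each mean below to the average over units.

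(i) The map $(g,\beta)\mapsto(-g,-\beta)$ flips the gate almost surely, so $\E|T(y)v|^2=v^\top\Gamma v$.

(ii) Nonzero vectors in a Hilbert space satisfy $\bigl|b/|b|-\tilde b/|\tilde b|\bigr|^2\le|b-\tilde b|^2/(|b||\tilde b|)$. Applied to $(\ip gu,\sqrt\varepsilon)$ and $(\ip g{\tilde u},\sqrt\varepsilon)$ in $L^2(Q)\oplus\R$, this gives $\|\Delta\hat z\|_2^2\le\|\ip g{\Delta u}\|_2^2/(\sigma\tilde\sigma)$. Also $\|\Delta\hat z\|_2\le2$. For real $t,\tilde t$,
\begin{equation}\label{eq:half}
(t_+-\tilde t_+)^2+\bigl((-t)_+-(-\tilde t)_+\bigr)^2\le(t-\tilde t)^2 .
\end{equation}
Symmetry, \eqref{eq:sigma} and Lemma~\ref{lem:direction} now give $\E\|\Delta h'\|_2^2\le aD^2+CD^3$. Centering does not increase the $L^2$ norm.

(iii) First replace $u(y)$ by $\tilde u(y)$, keeping $\sigma$. By \eqref{eq:half}, the mean squared change of $h'(y)$ is at most $a|\Delta u(y)|^2$. Then replace $\sigma$ by $\tilde\sigma$. By \eqref{eq:sigma}, the mean squared change is at most $CD^2|\tilde u(y)|^2$. The summands are bounded by $\ip g{\Delta u(y)}^2/\varepsilon$ and $\ip g{\tilde u(y)}^2/\varepsilon$, respectively. The pointwise claim follows from (P2) and $|\tilde u|\le|u|+|\Delta u|$.

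Where that claim fails, (P1) still gives $|\Delta h'|\le C(|u|+|\Delta u|)$. By (P3) and \eqref{eq:norm}, these inputs contribute at most $\zeta(\|u\|_*+\|\Delta u\|_*)$ to $\|\Delta h'\|_*$. Centering costs a factor $1+1/K$.

(iv) The two gates of a unit differ with probability at most $C\vartheta$. For $s>0$ this follows from \eqref{eq:sigma} and the bounded density of $\beta$. For $s=0$ we may assume $\vartheta<1$, and the probability is the angle between $u(y)$ and $\tilde u(y)$ divided by $\pi$. Splitting at $|\ip gv|=K|v|$ and using \eqref{eq:sigma}, we get $\E|\Delta T(y)v|^2\le C(D^2+K^2\vartheta+\zeta^2)|v|^2$.

(v) As in (iii), $|h'(y)|\le\lambda|u(y)|$ w.h.p. The first claim follows in the same way from (P1), (P3) and \eqref{eq:norm}. At an inactive unit,
\[
u'_j(y)=-\bar h'_j=-\frac{\|\ip{g_j}u\|_1}{2\sigma_j\sqrt n},
\]
because $\ip{g_j}u$ is centered. This expression is even in $g_j$, and at least one of $\pm g_j$ makes the unit inactive. By Jensen's inequality and \eqref{eq:holder}, $\E|\Pi(y)u'(y)|^2\ge\|u\|_1^2/17$. The variable $\|\ip gu\|_1$ has subgaussian norm at most $C\|u\|_1$, so (P2) gives the second claim. The third follows from the second and (P3).
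\end{proof}

\subsection{Resampling nearly undecided gates}

Assume that $Q$ is supported in the unit ball and is not a point mass. Fix an input $x$, and write $T_l$ for the Jacobian at $x$ from layer $l$ to layer $l+1$. Define
\[
a_l=a(u_l),\qquad \Lambda_l=\prod_{i<l}\sqrt{a_i},\qquad
\rho_l=\begin{cases}\|u_l\|_*&\text{if }s=0,\\ 1&\text{if }s>0.\end{cases}
\]
Call $x$ \emph{typical at layer $l$} if $|u_l(x)|\le K^2\rho_l$. When $u_l$ is a state, $\|u_l\|_1\le\rho_l\le1$, so the atypical inputs have $Q$-measure at most $K^{-2}$. For $s=0$ and $l\ge1$, Lemma~\ref{lem:layer}(v) and \eqref{eq:norm} give, w.h.p.,
\begin{equation}\label{eq:inactive}
|\Pi_l(x)u_l(x)|\ge\rho_l/K^2>0 .
\end{equation}
For a tangent vector that evolves by $v_{l+1}=T_lv_l$, we follow the potential
\[
\Phi_l=|v_l|\,\Lambda_l^{-1/5}\rho_l^{-2/5}.
\]

A tangent vector could lose the gain by staying aligned with the leading eigenvectors of $\Sigma_l$. To limit this loss, we use the roughly $\eta n$ units whose gates at $x$ are within $\eta$ of switching. Their gates change the tangent vector by about $\eta^{1/2}$, but they change the state by only $\eta^{3/2}$. They therefore supply a random component that the later statistics barely depend on.

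\begin{lemma}[Recovery of the potential]\label{lem:block}
Let $K$ be large and condition on the first $l\ge1$ layers. Suppose that $u_l$ is a state and, if $s=0$, that \eqref{eq:inactive} holds. Let $v_l$ be a unit vector with $\Pi_l(x)v_l=0$. Then w.h.p.\ either $x$ is atypical at one of the layers $l,\dots,l+K$, or $\Phi_{l+t}\ge2\Phi_l$ for some $1\le t\le K$.
\end{lemma}

\begin{proof}
Relabel layer $l+t$ as $t$ and normalize $\Lambda_0=1$. We may assume that $x$ is typical at layer $0$. We use $O(K)$ estimates that hold w.h.p., each on the event that its hypotheses hold. We argue on their intersection and suppose that $x$ is typical throughout. Put
\[
R_t=\Lambda_t^2\rho_0/\rho_t,\qquad\text{so that}\qquad \Phi_t/\Phi_0=|v_t|\,R_t^{2/5}/\Lambda_t .
\]
Let $\lambda_t=(1+C/K)\sqrt{a_t}$. A product of at most $K$ factors $1+C/K$ is bounded. Hence Lemma~\ref{lem:layer}(v) gives
\begin{equation}\label{eq:rho}
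\rho_t\le C\Lambda_t\rho_0,\qquad R_t\ge c\Lambda_t ,
\end{equation}
and these bounds are immediate if $s>0$. Let $t_*$ be the first $t$ with $R_t\ge\eta^{-7/5}=e^{0.014K}$. Lemma~\ref{lem:gain} gives $\Lambda_K\ge ce^{0.024K}$, so $1\le t_*\le K$.

\emph{Step 1: a reference network.} We modify a set $J$ of units of layer $1$ so that their pre-activations vanish at $x$. All other parameters are kept, and the statistics are recomputed. Tildes denote the resulting network.

If $s>0$, let $J$ consist of the units with
\[
|\hat z_j(x)|\le\eta,\qquad |\ip{g_j}{u_0(x)}|\le\sqrt\varepsilon,\qquad K^{-5}\le|\ip{g_j}{v_0}|\le K,\qquad \sigma_j\le K .
\]
For $j\in J$, set $\tilde g_j=g_j$ and $\tilde\beta_j=\beta_j-\hat z_j(x)$. The second condition has probability at least $cK^{-2}$, and the last two fail with probability $O(K^{-5})$. Given any $g_j$ satisfying the second condition, the first has probability between $c\eta$ and $C\eta$.

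If $s=0$, write $g_j=g_j^\parallel u_0(x)/|u_0(x)|+g_j^\perp$ with $g_j^\perp\perp u_0(x)$. Let $J$ consist of the units with
\[
|g_j^\parallel|\le\eta,\qquad K^{-5}\le|\ip{g_j^\perp}{v_0}|\le K,\qquad (g_j^\perp)^\top\Sigma_0\,g_j^\perp+\varepsilon\le K^2 .
\]
For $j\in J$, set $\tilde g_j=g_j^\perp$. By \eqref{eq:inactive}, typicality and $\Pi_0(x)v_0=0$, the sine of the angle between $v_0$ and $u_0(x)$ is at least $K^{-4}$. The last two conditions therefore hold with probability $1-O(1/K)$, independently of the first.

In both cases, w.h.p.\ $\eta n\lesssim|J|\le C\eta n$. We claim that w.h.p.
\begin{equation}\label{eq:initial}
D_1:=\|\Delta u_1\|_2\lesssim\eta^{3/2},\qquad \|\Delta u_1\|_*+|\Delta u_1(x)|\lesssim\eta^{3/2}\rho_0 .
\end{equation}
If $s>0$, this follows from $|\Delta h_1(y)|\le\eta\sqrt{|J|/n}$ for all $y$. If $s=0$, then $|\Delta\sigma_j|\le\eta$ on $J$, so
\[
|\Delta h_1(y)|^2\le\frac{C\eta^2}{n}\sum_j\mathbf 1\{|g_j^\parallel|\le\eta\}\bigl(|u_0(y)|^2+\ip{g_j^\perp}{u_0(y)}^2\bigr).
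\]
By (P2), this is w.h.p.\ at most $C\eta^3|u_0(y)|^2$ for each $y$. By (P1), it is at most $C|u_0(y)|^2$ for all $y$. Now (P3), \eqref{eq:norm} and typicality give \eqref{eq:initial}.

\emph{Step 2: the two networks stay close.} Let $D_t=\|\Delta u_t\|_2$ and $1\le t<t_*$. The recursion $D_{t+1}\le\lambda_tD_t+\zeta$ of Lemma~\ref{lem:layer}(ii) gives
\[
D_t\lesssim\eta^{3/2}\Lambda_t\lesssim\eta^{3/2}R_t\le\eta^{1/10}.
\]
This also verifies the hypothesis $D_t\le1/K$ inductively. In Lemma~\ref{lem:layer}(iii), the term added at step $i$ is $\lesssim(D_i+\zeta)\rho_i\lesssim\eta^{3/2}\Lambda_i^2\rho_0$, by \eqref{eq:rho}. The later steps multiply it by at most $C\Lambda_t/\Lambda_i$. Summing over $i$, we obtain
\[
\|\Delta u_t\|_*+\|\Delta h_t\|_*\lesssim\eta^{3/2}\Lambda_t^2\rho_0 .
\]
Since $|\Delta u_{i+1}(x)|\le|\Delta h_{i+1}(x)|+\|\Delta h_{i+1}\|_*$ and $x$ is typical, the same summation gives
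\[
|\Delta u_t(x)|\lesssim\eta^{3/2}\Lambda_t^2\rho_0=\eta^{3/2}R_t\,\rho_t .
\]
If $s=0$, then \eqref{eq:inactive} shows in particular that $\tilde u_t(x)\ne0$. In both cases $\vartheta\lesssim\eta^{3/2}R_t$ in Lemma~\ref{lem:layer}(iv). Therefore
\begin{equation}\label{eq:leak}
|(T_t-\tilde T_t)v_t|\lesssim\eta^{3/4}R_t^{1/2}|v_t|,\qquad 1\le t<t_* .
\end{equation}

\emph{Step 3: the resampled component receives the full gain.} Let $\mathcal G$ be the $\sigma$-field generated by $J$ and all parameters of the reference network. Given $\mathcal G$, the true gates $\chi_j(x)$, $j\in J$, are independent, with means in $[\frac14,\frac34]$. Indeed, if $s=0$ they are determined by the signs of the $g_j^\parallel$. If $s>0$ they are determined by the signs of Gaussian variables with variance $s^2$ and means in $[-1,1]$, conditioned to lie in $[-\eta,\eta]$.

For $j\in J$, put
\[
c_j=\frac{\ip{\tilde g_j}{v_0}}{\tilde\sigma_j\sqrt n},\qquad
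\xi_j=c_j\bigl(\chi_j(x)-\E[\chi_j(x)\mid\mathcal G]\bigr),
\]
and put $\xi_j=0$ otherwise. Then $K^{-6}\le\sqrt n|c_j|\le CK$. For $j\in J$, the $j$th coordinate of $v_1$ is $\chi_j(x)c_j+O(K\eta/\sqrt n)$. Hence
\[
v_1=v^\circ+\xi+r_1,\qquad |\xi|\gtrsim\eta^{1/2},\qquad |r_1|\lesssim\eta^{3/2},\qquad |v^\circ|\lesssim1,
\]
where $v^\circ$ is $\mathcal G$-measurable.

The products $\tilde T_{[t]}=\tilde T_{t-1}\cdots\tilde T_1$, with $\tilde T_{[1]}=I$, and the covariances $\tilde\Sigma_t$ are also $\mathcal G$-measurable. W.h.p.\ $\|\tilde T_{[t]}\|_{\rm op}\le e^{CK}$ and $\tr\tilde\Sigma_t\le1$. Put $\xi_t=\tilde T_{[t]}\xi$ and $v_t^\circ=\tilde T_{[t]}v^\circ$, and consider
\[
|\tilde\Sigma_t^{1/2}\xi_t|\qquad\text{and}\qquad|\ip{v_t^\circ}{\xi_t}| .
\]
Each has the form $|B\xi|$, where $B$ is $\mathcal G$-measurable with Frobenius norm at most $e^{CK}$. Given $\mathcal G$, its mean is at most $e^{CK}/\sqrt n$. The squares of the changes caused by single gates sum to at most $e^{CK}/n$. By the bounded differences inequality \citep{mcdiarmid}, both quantities are at most $\zeta$ w.h.p.

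The vector $\xi_t$ is determined by the layers up to $t$. Lemmas~\ref{lem:direction} and~\ref{lem:layer}(i), applied to the reference state, thus give
\[
|\xi_{t+1}|^2\ge(1-C/K)\,a_t|\xi_t|^2-C\zeta^2,\qquad 1\le t<t_* .
\]
Since $|v_t^\circ+\xi_t|^2\ge|\xi_t|^2-2\zeta$, it follows that
\begin{equation}\label{eq:fresh}
|v^\circ_{t_*}+\xi_{t_*}|\gtrsim\eta^{1/2}\Lambda_{t_*}.
\end{equation}

\emph{Step 4: conclusion.} Suppose that $\Phi_t<2\Phi_0$ for all $1\le t\le K$, that is, $|v_t|<2\Lambda_tR_t^{-2/5}$. The error $r_t=v_t-v_t^\circ-\xi_t$ satisfies $r_{t+1}=\tilde T_tr_t+(T_t-\tilde T_t)v_t$. Lemma~\ref{lem:layer}(i) and \eqref{eq:leak} give
\[
|r_{t+1}|\le\lambda_t|r_t|+K^C\eta^{3/4}R_t^{1/10}\Lambda_t,\qquad 1\le t<t_* .
\]
Thus $|r_{t_*}|\lesssim\eta^{3/4-7/50}\Lambda_{t_*}=\eta^{0.61}\Lambda_{t_*}$, and \eqref{eq:fresh} yields $|v_{t_*}|\gtrsim\eta^{0.5}\Lambda_{t_*}$. But our supposition and the definition of $t_*$ give $|v_{t_*}|<2\eta^{0.56}\Lambda_{t_*}$. For large $K$ this is a contradiction.
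\end{proof}

\subsection{Expansion in every input direction}\label{sec:expansion}

\begin{proposition}[Expansion relative to the representation]\label{prop:expansion}
For $\alpha>0$ there are $c_0,C_0>0$, depending only on $\varepsilon,s,\alpha$, with the following property. Let $n\ge C_0d$ and $C_0\le L\le e^{c_0n}$. Let $Q$ be any law on the unit ball other than a point mass. With probability at least $1-e^{-c_0n}$, every $x\ne\bar h_0$ outside a set of $Q$-measure at most $\alpha$ lies off the switching set and satisfies
\begin{equation}\label{eq:expansion}
\sigma_{\min}(\nabla h_L(x))\ge e^{L/220}\bigl(|h_L(x)|+\rho_L\bigr),\qquad \rho_L>0 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $x\ne\bar h_0$ and let $V_l$ be the range of $\nabla h_l(x)$. It has dimension at most $d$, is determined by the first $l$ layers, and for $l\ge1$ is annihilated by $\Pi_l(x)$.

On unit vectors, $\max_{1\le t\le K}\Phi_{l+t}/\Phi_l$ is w.h.p.\ an $e^{CK}$-Lipschitz function of $v_l$. This uses (P1) and the bound $\rho_l/\rho_{l+t}\le K6^K$ from Lemma~\ref{lem:layer}(v). Apply Lemma~\ref{lem:block} on a net of $e^{CKd}$ points of the unit sphere of $V_l$. If $n/d$ is large, its conclusion holds w.h.p.\ for all unit vectors of $V_l$, with $1$ in place of $2$. In the same way, Lemmas~\ref{lem:direction} and~\ref{lem:layer}(i) give $|T_lv|\ge|v|/2$ on $V_l$. Since $a_l\le C$ and $\rho_{l+1}\le C\rho_l$, this implies $\Phi_{l+1}\ge c\,\Phi_l$, with $c\in(0,1)$ independent of $K$. Finally, the pre-activations of layer $l+1$ at $x$ are almost surely nonzero if $s>0$ or $u_l(x)\ne0$.

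Take a union bound over the layers and apply Fubini's theorem and Markov's inequality. With probability at least $1-e^{-c_0n}$, all these statements hold at all layers, for all $x\ne\bar h_0$ outside a set of measure $\alpha/3$.

Call $l\in[1,L-K]$ \emph{bad} for $x$ if $x$ is atypical at one of the layers $l,\dots,l+K$. The $Q$-average of the number of bad layers is at most $2L/K$. Outside a further set of measure $\alpha/3+K^{-2}$, there are at most $6L/(\alpha K)$ bad layers and $x$ is typical at layer $L$.

For such an $x$, take a unit vector $v_0\in\R^d$, so that $\Phi_0\ge1$. From a layer in $[1,L-K]$ that is not bad, move forward by at most $K$ layers without decreasing $\Phi$. From any other layer, move forward by one. This gives $\Phi_L\ge c^{6L/(\alpha K)+K+1}$. By Lemma~\ref{lem:gain} and $\rho_L\le1$,
\[
|v_L|=\Phi_L\Lambda_L^{1/5}\rho_L^{2/5}\ge c^{6L/(\alpha K)+K+2}\,1.05^{L/10}\rho_L .
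\]
On the other hand, $|h_L(x)|\le K^2\rho_L+|\bar h_L|$ and $|\bar h_L|\le C\rho_L$. For $s>0$ the last bound follows from Lemma~\ref{lem:gain}. For $s=0$ it follows from $|\bar h_L|\le C\|u_{L-1}\|_1\le6C\|u_L\|_1$. Since $\frac1{10}\log1.05>\frac1{220}$, it suffices to choose $K$ large and then $C_0$ large.
\end{proof}

\subsection{Exponential local region counts}\label{sec:count}

From now on, $K$ is fixed by Proposition~\ref{prop:expansion} with $\alpha=p/16$, and constants may depend on $\varepsilon,s,A,p$. Let $H$ be a map that is affine on each region of the network. Let $S(H,t)$ be the set of $x\in\Omega$ off the switching set with $|H(x)|<t\,\sigma_{\min}(\nabla H(x))$.

\begin{lemma}[Expansion forces distinct pieces]\label{lem:count}
$\Naff(H,\Omega)\ge P(S(H,t))\,(2At)^{-k}$.
\end{lemma}

\begin{proof}
If $H$ is given by the same affine map near $x,x'\in S(H,t)$, then $|x-x'|\le|H(x)-H(x')|/\sigma_{\min}(\nabla H(x))<2t$. So $S(H,t)$ is covered by $\Naff(H,\Omega)$ balls of radius $2t$.
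\end{proof}

This is a version of the classical relation between stretching and the number of monotone pieces of an interval map \citep{ms}. Note that $S(H,t)$ may have exponentially small mass and still force exponentially many pieces. This is what allows a small batch.

\begin{theorem}[Exponential law]\label{thm:main}
Under Assumption~\ref{ass}, there are $c,C>0$, depending only on $\varepsilon,s,A,p$, such that the following holds. Let $n\ge Cd$ and $C\log n\le L\le e^{cn}$. Suppose that one of these conditions is met:
\begin{enumerate}
\item[(a)] $Q=P$, in which case we put $M=\infty$;
\item[(b)] $s=0$, and $Q$ is the empirical law of $M\ge CnL/k$ independent samples from $P$;
\item[(c)] $s>0$, and $Q$ is the empirical law of $M\ge C(n/k)\log n$ independent samples from $P$.
\end{enumerate}
Then, with probability at least $1-e^{-c\min\{n,L,M\}}$ over the parameters and the batch, which are drawn independently,
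\[
e^{kL/250}\ \le\ \Naff(f,\Omega)\ \le\ \Nreg(f,\Omega)\ \le\ e^{CdL}.
\]
\end{theorem}

\begin{proof}
We discard a bounded number of events, each of probability at most $e^{-c\min\{n,L,M\}}$. In particular, we assume that (P1) and Lemma~\ref{lem:gain} hold at all layers.

In cases (b) and (c), at least $pM/2$ batch points lie in $\Omega$. Also, for a small constant $t_0$, no ball of radius $t_0$ contains $pM/16$ batch points, since this fails with probability at most $2^M(2At_0)^{pM/16-1}$. Thus $\|u_0\|_1\ge t_0/2$, and the same holds in case (a). Lemma~\ref{lem:layer}(v) then gives
\begin{equation}\label{eq:floor}
\|u_l\|_1\ge c\,6^{-L}\quad\text{for all $l\le L$, if }s=0 .
\end{equation}

Put $q=e^{-kL/5000}$. We have $\frac1{220}-\frac1{5000}>\frac1{250}$ and $L\ge C\log n$. By Lemma~\ref{lem:count}, the lower bound follows once
\begin{equation}\label{eq:goal}
P\bigl(S(H,\,4\sqrt{n/\varepsilon}\;e^{-L/220})\bigr)\ge q
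\end{equation}
for $H=h_L$ or for an invertible linear image $H$ of $h_L$.

\emph{Case (a).} The law $P$ has no atoms, so Proposition~\ref{prop:expansion} gives $P(S(h_L,e^{-L/220}))\ge p-\alpha\ge q$.

In the other two cases we apply Proposition~\ref{prop:expansion} conditionally on the batch. The set $S$ then depends on the batch. We will account for this dependence and use the following bound: for a \emph{fixed} set $U$ with $P(U)\le q$,
\begin{equation}\label{eq:binomial}
\mathbb P(\text{$U$ contains at least $pM/4$ batch points})\le2^Mq^{pM/4}.
\end{equation}

\emph{Case (b).} Let $x$ be a batch point with $|u_0(x)|\ge t_0$. By \eqref{eq:floor} and Lemma~\ref{lem:layer}(v), $|u_l(x)|\ge c6^{-L}$ for all $l$, except with probability $Le^{-cn}$. Each unit has $|\ip{g_{l+1,j}}{u_l(x)}|<e^{-4L}|u_l(x)|$ with conditional probability at most $e^{-4L}$, and there are $nL\le e^{2L}$ units. Choose $\omega=e^{-C_1L}$ with $C_1$ large. By Markov's inequality and Proposition~\ref{prop:expansion}, at least $pM/4$ batch points $x\in\Omega$ satisfy
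\begin{equation}\label{eq:robust}
\min_{l,j}|\ip{g_{l+1,j}}{u_l(x)}|>\omega,\qquad
\sigma_{\min}(\nabla h_L(x))>e^{L/220}(|h_L(x)|+\omega).
\end{equation}

Now fix weights satisfying (P1), and regard the statistics $\theta=((\bar h_l)_{l<L},(1/\sigma_{l,j}))$ as free parameters. There are at most $2nL$ of them, and we restrict them to $|\bar h_l|\le1$ and $0<1/\sigma_{l,j}\le\varepsilon^{-1/2}$. Let $E_\theta$ be the set of $x\in\Omega$ with $|x|\le1$ that satisfy \eqref{eq:robust} in the network with statistics $\theta$.

By induction on $l$, for $|x|\le1$ we have $|h_l(x)|\le e^{CL}$, and both $h_l(x)$ and $\ip{g_{l+1,j}}{u_l(x)}$ are $e^{CL}$-Lipschitz in $\theta$ for the maximum norm. The same holds for $\nabla h_L(x)$ when the gates are held fixed. Divide the range of $\theta$ into cubes of side $e^{-C_2L}$, so small that all these quantities vary by less than $\omega/2$ on a cube. There are at most $e^{C_3nL^2}$ cubes.

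For each cube, let $U$ be the union of the sets $E_\theta$ over that cube. The gates at a point of $U$ are the same for all $\theta$ in the cube. Hence $U\subseteq S(h_L,e^{-L/220})$ for every such $\theta$. The sets $U$ do not depend on the batch. By \eqref{eq:binomial}, the probability that some $U$ with $P(U)\le q$ contains $pM/4$ batch points is at most
\[
e^{C_3nL^2}\,2^M\,e^{-pkLM/20000}\le e^{-L}.
\]
The set $U$ of the cube containing the true statistics does contain that many batch points. This proves \eqref{eq:goal}.

\emph{Case (c).} Put $\sigma_0=(1,\dots,1)$ and $H_l=\Diag(\sigma_l)h_l$. By homogeneity of the ReLU,
\[
H_l=n^{-1/2}(W_lH_{l-1}+b_l)_+,\qquad
W_l=G_l\Diag(\sigma_{l-1})^{-1},\qquad
b_{l,j}=\sigma_{l,j}\beta_{l,j}-\ip{g_{l,j}}{\bar h_{l-1}} .
\]
So the set in \eqref{eq:goal}, with $H=H_L$, depends only on $(W,b)$. It contains $S(h_L,e^{-L/220})$, because $\sqrt\varepsilon\le\sigma_{l,j}\le4\sqrt n$. By Proposition~\ref{prop:expansion}, it therefore contains at least $pM/4$ batch points.

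We bound the conditional density of $(W,b)$ by an envelope that does not depend on the batch, as in \citet{shtarkov}. Given the batch and the earlier layers, the columns of $W_l$ are independent with laws $N(0,t^2I_n)$, where $1/(4\sqrt n)\le t\le\varepsilon^{-1/2}$. Such a density is at most $e$ times the density with parameter $t'$ whenever $t\le t'\le(1+1/n)t$. Summing over a geometric grid of values $t'$ gives an envelope of integral at most $Cn\log n$ for each column. Given also $W_l$, the $b_{l,j}$ are independent Gaussians with means in $[-3\sqrt n,3\sqrt n]$ and standard deviations in $[s\sqrt\varepsilon,4s\sqrt n]$. These densities have an envelope of integral at most $C\sqrt n$.

Multiply these bounds. On the event where (P1) and Lemma~\ref{lem:gain} hold, the joint law of the batch and $(W,b)$ is at most $P^{\otimes M}\otimes\nu$, for a fixed measure $\nu$ of total mass at most $n^{C_4nL}$. Integrating \eqref{eq:binomial} against $\nu$, we find that \eqref{eq:goal} fails, outside the discarded events, with probability at most
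\[
n^{C_4nL}\,2^M\,e^{-pkLM/20000}\le e^{-L}.
\]

\emph{Upper bound.} Cover $[-A,A]^d$ by $e^{CdL}$ balls of radius $e^{-C_5L}$, and fix one with center $x$. Call unit $(l+1,j)$ \emph{critical} if
\[
|\hat z_{l+1,j}(x)|<\frac s{nL}\quad(s>0),\qquad\text{or}\qquad
|\ip{g_{l+1,j}}{u_l(x)}|<\frac{|u_l(x)|}{nL}\quad(s=0).
\]
Given the preceding units, this has probability at most $1/(nL)$. So the number $Z$ of critical units satisfies $\E4^Z\le e^3$.

If $s=0$ and $l\ge1$, call layer $l+1$ \emph{exceptional} when $u_{l-1}$ is a state and $|u_l(x)|<\|u_{l-1}\|_1/5$. Let $Y$ count these layers, and put $B=(en/d)^d$. By Lemma~\ref{lem:layer}(v) and $n\ge Cd$, we have $\E B^{2Y}\le(1+B^2e^{-cn})^L\le2^L$.

Each layer multiplies the number of sign patterns on the ball by at most $\sum_{i\le d}\binom ni\le B$. The pre-activations are $e^{CL}$-Lipschitz by (P1). So if $C_5$ is large, \eqref{eq:floor} shows that only critical units can vanish on the ball, except in the first layer and in exceptional layers. The ball therefore meets at most $B^{1+Y}2^Z$ regions. By Cauchy--Schwarz, this variable has mean at most $e^{CdL}$. Sum over the balls and apply Markov's inequality.
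\end{proof}

\subsection{Comparison of expected local counts}\label{sec:compare}

The baseline is the He-initialized network $h_l=\sqrt{2/n}\,(G_lh_{l-1}+b_l)_+$, with independent $N(0,s_b^2)$ biases and $s_b>0$. Call its output $f^{\rm base}$. The next bound is a form of the theorem of \citet{hr19b}. We give their argument with a second-moment estimate that keeps the constants independent of the depth.

\begin{lemma}[Baseline count]\label{lem:base}
If $\Omega$ is an open $\ell_\infty$ ball of radius $r$, then $\E\Nreg(f^{\rm base},\Omega)\le(2+2rnL/s_b)^d$.
\end{lemma}

\begin{proof}
The closure of a region that meets $\Omega$ intersects $\overline\Omega$ in a polytope. Take a vertex of this polytope. It lies in the relative interior of an $m$-dimensional face $F$ of $\overline\Omega$, for some $m$, and at least $m$ pre-activations vanish there. For fixed gates, the pre-activations are affine in the input and the biases, with unitriangular dependence on the biases. So almost surely no $m+1$ of them have a common zero on $F$, and each such vertex belongs to at most $2^m$ regions.

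Fix $F$ and $m$ units, and let $h^\circ$ be the network with their outputs deleted. At a common zero $x$, their biases equal $\Psi(x)=(-\ip{g_{l,j}}{h_{l-1}^\circ(x)})_{(l,j)}$, and $\Psi$ is independent of these biases. By the area formula, the expected number of common zeros is at most $(s_b\sqrt{2\pi})^{-m}\int_F\E|\det\nabla_F\Psi|$.

We show that $\E(\det\nabla_F\Psi)^2\le m!$. Let $J_l=\nabla_Fh_l^\circ$. Take the rows of $\nabla_F\Psi$ that belong to layers at most $l$, and complete them to a square matrix by an ordered tuple of rows of $J_l$. Let $U_l$ be the sum of the squared determinants over all such tuples. Then $U_0=m!$ and $U_L=(\det\nabla_F\Psi)^2$.

In a nonzero term of $U_{l+1}$, the rows from layer $l+1$ belong to distinct units, so they are conditionally independent. Their second-moment matrices are $J_l^\top J_l$ for rows of $\nabla_F\Psi$ and, by sign symmetry, $J_l^\top J_l/n$ for rows of $J_{l+1}$. The expected squared determinant is multilinear in these matrices. Hence $\E U_{l+1}\le\E U_l$.

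There are $\binom dm2^{d-m}$ faces of dimension $m$. The expected count is therefore at most
\[
2^d\sum_{m=0}^d\binom dm\binom{nL}m\sqrt{m!}\,\Bigl(\frac{2r}{s_b\sqrt{2\pi}}\Bigr)^m\le2^d\Bigl(1+\frac{rnL}{s_b}\Bigr)^d.\qedhere
\]
\end{proof}

\begin{corollary}[Exponential separation]\label{cor:compare}
In Theorem~\ref{thm:main}, let $k=d$, let $\Omega$ be an open $\ell_\infty$ ball, and allow $C$ to depend on $s_b$. Then
\[
\E\Nreg(f,\Omega)\ge e^{dL/300}\;\E\Nreg(f^{\rm base},\Omega).
\]
\end{corollary}

\begin{proof}
The left side is at least $\frac12e^{dL/250}$. For $L\ge C\log n$, the bound of Lemma~\ref{lem:base} is at most $e^{dL/2000}$.
\end{proof}

The exponential failure probability also lets us apply an observation of \citet{harel} about noisy training.

\begin{corollary}[High-temperature training]\label{cor:training}
Let $\mu$ be the initial law of the parameters. Train them by a Markov process with a stationary law proportional to $e^{-b\ell}\mu$, where $b\ge0$ and $0\le\ell\le1$. The process and the loss $\ell$ may depend on the batch. Then at any fixed time, the bounds of Theorem~\ref{thm:main} hold with probability at least $1-e^{b-c\min\{n,L,M\}}$.
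\end{corollary}

\begin{proof}
Condition on the batch, and let $\mu_\infty=e^{-b\ell}\mu/z$ be the stationary law. The inequality $\mu\le ze^b\mu_\infty$ is preserved by the process. So the law at any time is at most $ze^b\mu_\infty\le e^b\mu$.
\end{proof}

Langevin dynamics at inverse temperature $b$, with weight decay matched to the initialization, is the standard example.

\section{Discussion}\label{sec:discussion}

The mechanism is stretching within a bounded set. Each BN layer restores the variance of the batch, and in doing so it lengthens tangent vectors by a definite factor on average over the layers. The batch itself cannot grow. An affine map with these two properties can serve only an exponentially small part of the data, so the network must use exponentially many affine maps. The effect builds up across parent regions and does not appear in a count taken inside one of them.

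For data with a bounded density, Theorem~\ref{thm:main} determines $\log\Nreg$ up to a constant factor, and the answer $dL$ does not involve the width. If $n$ is proportional to $d$, then $\log\Nreg$ is a constant fraction of $nL\log2$, the logarithm of the number of all sign patterns. There is no conflict with \citet{hr19b}. Their bound is polynomial when the gradients are bounded on the scale of the bias distribution, and Proposition~\ref{prop:expansion} shows that BN violates this condition.

The conditions on the batch have a simple reading. A batch has about $Mk$ degrees of freedom, and the network extracts about $2nL$ statistics from it. Condition (b) asks that the first number exceed a multiple of the second. Random shifts hide the fine digits of the statistics, which is why the depth disappears from condition (c).

\section{Limitations}

\paragraph{Training.}
The results concern random parameters and high-temperature noisy training with $\gamma=1$. They do not cover ordinary gradient descent, and they do not prove the two layerwise hypotheses that \citet{qi} state for trained networks.

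\paragraph{Constants and architecture.}
The rate $1/250$ is not optimized. The constant in $n\ge Cd$ is very large, so the theorem gives no numerical prediction at the widths of existing experiments. We treat fully connected ReLU networks without skip connections.

\paragraph{Small batches and low-dimensional data.}
We do not know whether the conditions on $M$ are necessary. When $k<d$, the exponents in the two bounds differ by a factor of order $d/k$.

\section{Conclusion}\label{sec:conclusion}

BN changes the local region count of a deep random ReLU network from polynomial to exponential in the depth. This holds in every input dimension, at a width proportional to that dimension, and with the statistics of a single mini-batch of polynomial size. The exact exponent, the smallest sufficient batch, and the behavior under ordinary training remain open.

\end{document}
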